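# Characterizing the Topology Dependence of Decentralized SGD and Exact Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse communication graph can slow decentralized SGD even when every node samples from the same distribution. Standard guarantees express the slowdown through the spectral gap and become vacuous on large rings and grids. What does a given network really cost? We answer this question for smooth convex losses and constant step sizes, with upper and lower bounds that match up to constants. They cover every gossip schedule satisfying a balance condition, including all vertex-transitive networks and Local SGD. The complexity is determined by the time a node needs to collect an effective minibatch of a prescribed size, and the spectral gap does not appear. On a ring of $N$ nodes, accuracy $\varepsilon$ takes $\Theta(N^{-1}\varepsilon^{-2}+\varepsilon^{-5/3})$ iterations. The characterization extends to Lipschitz Hessians and shows that the known third-order rate of Local SGD is tight. We also obtain exact transient times for exact diffusion with heterogeneous data and for nonconvex decentralized SGD. The proofs develop a mechanism that Tang and Peng isolated for SCAFFOLD: local perturbations cancel from the network average, but their second moments move it through third-order curvature.

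## 1 Introduction

In decentralized SGD (DSGD), each node takes a stochastic gradient step and averages its model with its neighbors [2]. At sufficiently high accuracy, $N$ nodes need $N$ times fewer iterations than one. The number of iterations before this speed-up begins is the *transient time*, a common criterion for comparing topologies.

These comparisons rest on upper bounds. For convex losses and spectral gap $\delta$, the usual estimate is $N^3/\delta^2$, which is $N^7$ on a ring [3, 8]. Neglia et al. [4] and Vogels et al. [5] observed that the gap predicts performance poorly when nodes share a distribution, and asked what governs it instead. A complete answer needs a lower bound for each network. Quadratics with additive noise cannot supply one for the averaged model, because its law is then the same on every graph.

Tang and Peng [1] suggest where to look. In their analysis of SCAFFOLD, zero-sum perturbations drop out of the mean-balance equation but change the second moments at the points where gradients are evaluated. Third-order curvature turns these moments into a bias that persists as $N$ grows. Their result is a small-step expansion for a strongly convex objective, a central server and a fixed number of local steps. We use the same mechanism in finite time, without strong convexity or a server.

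Let $L$ be the smoothness constant, $Q$ the Lipschitz constant of the Hessian (possibly infinite), $D$ the initial distance and $\sigma^2$ the noise variance. For accuracies below a threshold that does not depend on the size of the network, we prove

$$
T_\varepsilon\asymp\frac{LD^2}{\varepsilon}+\frac{\Lambda D^2}{\varepsilon}\,\tau\!\left(\frac{\sigma^2}{\Lambda\varepsilon}\right),\qquad \Lambda=\min\{L,QD\}.
\tag{1}
$$

Here $\tau(b)$ is the number of gossip steps a node needs to collect an effective minibatch of size $b$. The network enters (1) only through this function.

The contributions are:

- **A tight complexity for each network.** We prove (1) for balanced schedules, which may be time-varying, directed or disconnected. The constants do not depend on $N$.
- **Exact transient times, with and without controls.** The transient time is of order $N^5$ on a ring, $N^3\log^2N$ on a two-dimensional torus, and $N^3$ on higher-dimensional tori and hypercubes. The same orders are exact for exact diffusion with heterogeneous data and for nonconvex DSGD.
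- **Tightness for third-order smooth Local SGD.** A special case of the lower bound matches the upper bound of Yuan and Ma [12].

**Significance and scope.** The result shows that the effective number of neighbors proposed in [5] determines worst-case convex performance, once it is evaluated over $1/(\gamma\Lambda)$ steps, where $\gamma$ is the step size. Our lower bounds concern the named algorithms with an optimally tuned constant step and any fixed averaging weights. They are not lower bounds for all decentralized methods.

## 2 Related work

**Topology and transient time.** Koloskova et al. [3] give spectral-gap upper bounds for DSGD, with a lower bound for the term caused by heterogeneity. Yuan et al. [8] obtain the transient time $O(N^3/\delta^2)$ for convex exact diffusion. The transient-time lower bounds in [7, 8] concern strongly convex problems. Alghunaim [16] gives recent bounds for gradient tracking over time-varying networks.

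Vogels et al. [5] introduce the effective number of neighbors. They analyze a random quadratic model exactly and prove upper bounds for strongly convex losses. Takezawa et al. [6] give upper bounds that use the whole spectrum. Replacing $1/\delta$ in the noise term by $N^{-1}\sum_{l\ge2}\lambda_l^2/(1-\lambda_l^2)$ already gives the upper halves of our DSGD transient times. That average still diverges with $N$ on rings and two-dimensional tori, so it does not give (1). We know of no earlier matching lower bounds for these networks.

*Table 1. Convex iteration complexity on a ring, with all problem constants equal to one.*

| Analysis | Iterations to accuracy $\varepsilon$ |
|---|---|
| DSGD, shared distribution [3] | $O(N^{-1}\varepsilon^{-2}+N\varepsilon^{-3/2}+N^2\varepsilon^{-1})$ |
| Exact diffusion [8] | $O(N^{-1}\varepsilon^{-2}+N\varepsilon^{-3/2}+N^2\varepsilon^{-1})$ |
| DSGD, Theorem 4.1 | $\Theta(N^{-1}\varepsilon^{-2}+\varepsilon^{-5/3})$ |
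| Exact diffusion, Theorem 4.2 | $\Theta(N^{-1}\varepsilon^{-2}+\varepsilon^{-5/3})+O(N\varepsilon^{-1})$ |

**Local SGD.** For smooth convex losses, Glasgow et al. [11] match the upper bound of Woodworth et al. [10] by analyzing iterate bias. Theirs is the closest earlier lower bound, and it corresponds to periodic averaging with $Q=\infty$ in (1). For finite $Q$, Yuan and Ma [12] prove a faster rate. The comparison in [13] lists against it only a smaller, algorithm-independent lower bound. Later refinements focus on second-order heterogeneity [14].

**Mechanisms and proof tools.** Versini et al. [15] expand the stationary bias of DSGD, and Li et al. [17] use return probabilities for inference at individual nodes. Noise-induced drift along a valley is familiar from implicit regularization [18, 19]. Our upper bounds use the coupling of Hardt et al. [20], restarted auxiliary iterates as in [21], and the standard primal–dual norm for exact diffusion [9].

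## 3 Setting and preliminaries

### 3.1 Objective and stochastic-gradient model

Fix $L,D,\sigma>0$ and $Q\in(0,\infty]$. The class $\mathcal P$ consists of objectives $f=\mathbb E F(\cdot\,;\xi)$ in any dimension, with a starting point $x_0$, such that:

- every $F(\cdot\,;\xi)$ is convex and $L$-smooth;
- $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$;
- $f$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le D$;
- $\nabla^2f$ is $Q$-Lipschitz, which is no restriction when $Q=\infty$.

Samples are independent across nodes and steps. The matrix $X_t$ has the local models $x_{t,i}$ as rows, and $\bar x_t$ is their mean. All nodes start at $x_0$. Row $i$ of $G_t$ is a stochastic gradient at $x_{t-1,i}$. We write $\|X\|_N^2=N^{-1}\sum_i\|x_i\|^2$, $\Pi=\mathbf 1\mathbf 1^\top/N$ and $f^\star=f(x^\star)$.

### 3.2 DSGD updates

A *schedule* is a deterministic sequence $(W_t)_{t\in\mathbb Z}$ of nonnegative doubly stochastic matrices. DSGD iterates

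$$
X_t=W_t(X_{t-1}-\gamma G_t).
\tag{2}
$$

Local SGD with $H$ local steps has $W_t=\Pi$ when $H$ divides $t$, and $W_t=I$ otherwise. For a fixed symmetric $W$, the spectral gap is $\delta=1-\|W-\Pi\|$.

### 3.3 Matched exact-diffusion updates

Exact diffusion (ED), also called NIDS or D² [9], uses a fixed symmetric doubly stochastic $W\ge0$ with $W_{ii}\ge1/2$ and $\delta>0$. It maintains zero-sum controls, starting from $C_0=0$:

$$
\Theta_t=X_{t-1}-\gamma(G_t+C_{t-1}),\qquad X_t=W\Theta_t,\qquad C_t=C_{t-1}+\frac{\Theta_t-X_t}{\gamma}.
\tag{3}
$$

For ED we take $Q=\infty$ and enlarge the class. Node $i$ may have its own convex $L$-smooth objective $f_i$, with an unbiased oracle of variance at most $\sigma^2$. Here $f=N^{-1}\sum_if_i$ and $N^{-1}\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$.

### 3.4 Complexity and network notation

Let $T_\varepsilon$ be the least $T$ for which some $\gamma\in(0,3/L]$ and some probability vector $\pi$ give

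$$
\mathbb Ef(\hat x)-f^\star\le\varepsilon,\qquad \hat x=\sum_{t=0}^{T-1}\pi_t\bar x_t,
$$

on the whole class. Both $\gamma$ and $\pi$ may depend on the class parameters and the schedule. Larger steps diverge on $Lx^2/2$. All our upper bounds use uniform weights.

Put $\Phi_{t,s}=W_tW_{t-1}\cdots W_s$ and define

$$
v_{t,i}(k)=\sum_{s=t-k+1}^{t}\sum_{j=1}^N(\Phi_{t,s})_{ij}^2,\qquad v(k)=\sup_{t,i}v_{t,i}(k).
\tag{4}
$$

Thus $v_{t,i}(k)$ is the variance at node $i$ produced by unit noise injected during the last $k$ steps. The *effective number of neighbors* and the *collection time* are

$$
N_{\rm eff}(k)=\frac{k}{v(k)},\qquad \tau(b)=\min\{k\ge1:\ kN_{\rm eff}(k)\ge b\}.
\tag{5}
$$

The first is a finite-window version of the quantity in [5]. The squared row norms in (4) lie in $[1/N,1]$ and do not increase with the lag $t-s$. Hence $N_{\rm eff}$ is nondecreasing with values in $[1,N]$, and

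$$
\tau(jb)\le j\,\tau(b)\qquad\text{for integers }j\ge1.
\tag{6}
$$

A schedule is *$\chi$-balanced* if, for every $k$, the mean of $v_{t,i}(k)$ over all nodes and any $2k$ consecutive times is at least $v(k)/\chi$. A fixed vertex-transitive matrix has $\chi=1$, and Local SGD is $8$-balanced (Appendix C.1).

Below, $C$ denotes absolute constants and $c_\chi>0$ denotes constants depending only on $\chi$.

## 4 Main results

We first characterize DSGD, then add controls, and then evaluate the formulas on standard networks. Proofs are in Appendices A–C.

### 4.1 The complexity of DSGD

**Theorem 4.1 (Matching bounds for DSGD).** *Let $T^*_\varepsilon$ be the right-hand side of (1).*

*(a) For every schedule and $0<\varepsilon\le\Lambda^2D^2/L$, we have $T_\varepsilon\le CT^*_\varepsilon$.*

*(b) Suppose the schedule is $\chi$-balanced. For each $\gamma\le3/L$ there is a two-dimensional instance in $\mathcal P$, with additive Gaussian noise, on which every horizon and every choice of weights give*

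$$
\mathbb Ef(\hat x)-f^\star\ge c_\chi\min\left\{\Lambda D^2,\ \frac{\gamma\sigma^2}{N_{\rm eff}(\lceil1/(\gamma\Lambda)\rceil)}\right\}.
\tag{7}
$$

*Moreover, $T_\varepsilon\ge c_\chi T^*_\varepsilon$ for $0<\varepsilon<c_\chi\Lambda D^2$.*

When $Q=\infty$, the bounds match for all $\varepsilon<c_\chi LD^2$, which is the whole nontrivial range up to a constant.

The floor (7) survives averaging over both nodes and time. With unit problem constants, its part that does not vanish as $N\to\infty$ has order $\gamma^{3/2}$ on a ring, $\gamma^2\log(1/\gamma)$ on a two-dimensional torus, and $\gamma^2$ on higher-dimensional tori.

### 4.2 Persistent controls: matched exact diffusion

Controls are designed to correct differences between local objectives. They leave the stochastic cost of the network unchanged up to constants.

**Theorem 4.2 (Bounds for exact diffusion).** *For $0<\varepsilon\le LD^2$,*

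$$
T^{\rm ED}_\varepsilon\le C\left[\frac{LD^2}{\varepsilon}\,\tau\!\left(\frac{\sigma^2}{L\varepsilon}\right)+\frac1{\sqrt\delta}\left(\frac{\zeta D}{\varepsilon}+\sqrt{\frac{LD^2}{\varepsilon}}\right)\right].
\tag{8}
$$

*If $W$ is $\chi$-balanced and $\varepsilon<c_\chi LD^2$, then $T^{\rm ED}_\varepsilon$ is at least $c_\chi$ times the first term in the brackets, even for identical objectives.*

The gap appears only in the noise-free terms of (8), and only through its square root.

### 4.3 Identifying the transient times

Set $L=D=\sigma=1$, with $Q\ge1$ and $\zeta\le1$. A sequence of problems with $N\to\infty$ has *linear speed-up* if $T_\varepsilon=O(N^{-1}\varepsilon^{-2})$. If this holds exactly when $\varepsilon=O(\varepsilon_N)$, the transient time has order $N^{-1}\varepsilon_N^{-2}$.

**Corollary 4.3 (Standard topologies).** *Let $W$ be the lazy simple random walk on a graph in Table 2. For $\varepsilon$ below an absolute constant, DSGD has $T_\varepsilon\asymp N^{-1}\varepsilon^{-2}+\Upsilon(\varepsilon)$. The listed transient times are exact for both DSGD and ED.*

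*Table 2. Node-independent complexity and transient time.*

| Graph | $\Upsilon(\varepsilon)$ | $1/\varepsilon_N$ | Transient time | Estimate $N^3/\delta^2$ |
|---|---|---|---|---|
| Ring | $\varepsilon^{-5/3}$ | $N^3$ | $N^5$ | $N^7$ |
| Two-dimensional torus | $\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)}$ | $N^2\log N$ | $N^3\log^2N$ | $N^5$ |
| Torus of fixed dimension $\nu\ge3$ | $\varepsilon^{-3/2}$ | $N^2$ | $N^3$ | $N^{3+4/\nu}$ |
| Hypercube | $\varepsilon^{-3/2}$ | $N^2$ | $N^3$ | $N^3\log^2N$ |

**Corollary 4.4 (Local SGD).** *For $N,H\ge2$, Theorem 4.1 holds with absolute constants and*

$$
T^*_\varepsilon\asymp\frac{LD^2}{\varepsilon}+\frac{\sigma^2D^2}{N\varepsilon^2}+\min\left\{\frac{\sigma^2D^2}{\varepsilon^2},\ \frac{\sqrt{H\Lambda}\,\sigma D^2}{\varepsilon^{3/2}}\right\}.
$$

With $R=T/H$ rounds and $\Lambda=QD$, the last expression corresponds to the error $(Q\sigma^2D^5)^{1/3}H^{-1/3}R^{-2/3}$. This is the third-order term of [12]. In the accuracy range of Theorem 4.1(b), it can therefore be improved only where a single machine already does better.

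### 4.4 An extension to nonconvex objectives

Let all nodes share an $L$-smooth objective with $f(x_0)-\inf f\le\Delta$ and an unbiased oracle of variance at most $\sigma^2$. Define $T^{\rm nc}_\varepsilon$ for DSGD as before, using the criterion $T^{-1}\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\varepsilon$.

**Proposition 4.5 (Nonconvex DSGD).** *Let $W$ be fixed, symmetric and $\chi$-balanced, with $\delta>0$. For $\varepsilon<c_\chi L\Delta$,*

$$
c_\chi\frac{L\Delta}{\varepsilon}\,\tau\!\left(\frac{\sigma^2}{\varepsilon}\right)\le T^{\rm nc}_\varepsilon\le C\frac{L\Delta}{\varepsilon}\left[\tau\!\left(\frac{\sigma^2}{\varepsilon}\right)+\frac1\delta\right].
$$

*In particular, with $L=\Delta=\sigma=1$, the transient times in Table 2 remain exact.*

The new part is the lower bound. The upper bound is a full-spectrum estimate of the kind in [6], and we prove it for completeness.

## 5 Why the topology affects the averaged model

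This section explains the mechanism informally. The proofs do not depend on it.

### 5.1 Disagreement cancels from the network increment

Both algorithms satisfy $\bar x_t=\bar x_{t-1}-\gamma N^{-1}G_t^\top\mathbf 1$. Neither gossip nor the controls appear. The deviations $x_i-\bar x$ sum to zero, so for a shared smooth objective

$$
\frac1N\sum_i\nabla f(x_i)\approx\nabla f(\bar x)+\frac12\nabla^3f(\bar x)\Big[\frac1N\sum_i(x_i-\bar x)(x_i-\bar x)^\top\Big].
$$

As in [1], the first effect of the local trajectories comes through their second moments.

### 5.2 Gossip and controls set the local second moment

Curvature $\Lambda$ erases noise after about $k=1/(\gamma\Lambda)$ steps. A node therefore carries variance of order $\gamma^2\sigma^2v(k)$.

Under ED, noise injected $j$ steps ago in an eigenmode $\lambda<1$ is multiplied by a factor $\omega_j(\lambda)$, in place of $\lambda^j$. Appendix B.1 shows that

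$$
\sum_{j\ge1}\omega_j(\lambda)^2=\underbrace{\frac{\lambda^2}{1-\lambda^2}}_{\text{DSGD}}+\underbrace{\frac{\lambda^2}{(1+\lambda)(1+3\lambda)}}_{\text{controls}}.
\tag{9}
$$

The controls increase the second moment, by a factor of at most two.

### 5.3 Curvature converts the second moment into a force

Consider a nearly flat valley whose transverse curvature changes by $\Lambda$ over a length $D$. The assumptions permit this when $\Lambda\lesssim L$ and $\Lambda/D\lesssim Q$, which explains the definition of $\Lambda$.

Transverse variance $\rho^2$ then pushes the mean toward the wider end with force $\Lambda\rho^2/D$. If the minimizer lies at the narrow end, this force cancels any descent slope of order $\Lambda\rho^2/D$. The remaining error is $\Lambda\rho^2\approx\gamma\sigma^2/N_{\rm eff}(k)$, as in (7).

## 6 Conclusion and future directions

For convex losses with shared data, the cost of a balanced network is the time needed to collect an effective minibatch. The upper and lower bounds both compare a mean-balance equation with local second moments, and neither requires consensus across the network. Persistent controls correct heterogeneity at the same stochastic cost.

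The following questions are not settled here:

- **Unbalanced networks:** The upper bounds hold, but the lower-bound constants deteriorate with $\chi$.
- **Nearly quadratic objectives:** When $QD\ll L$, our bounds do not match for $\varepsilon>\Lambda^2D^2/L$.
- **Noise-free terms:** We do not show that the gap-dependent terms in (8) and Proposition 4.5 are necessary.
- **Other updates:** The lower bounds do not cover varying step sizes or momentum.

## References

1. Y.-P. Tang, G.-J. Peng. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765, 2026.
2. X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
3. A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
4. G. Neglia, C. Xu, D. Towsley, G. Calbi. Decentralized gradient methods: does topology matter? AISTATS, 2020.
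5. T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.
6. Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. 2026. (Cited from memory; no proof here relies on it.)
7. S. Pu, A. Olshevsky, I. Paschalidis. A sharp estimate on the transient time of distributed stochastic gradient descent. IEEE Trans. Automatic Control, 2022.
8. K. Yuan, S. Alghunaim, X. Huang. Removing data heterogeneity influence enhances network topology dependence of decentralized SGD. JMLR, 2023.
9. K. Yuan, B. Ying, X. Zhao, A. Sayed (exact diffusion), IEEE Trans. Signal Processing, 2019; Z. Li, W. Shi, M. Yan (NIDS), ibid., 2019; H. Tang, X. Lian, M. Yan, C. Zhang, J. Liu (D²), ICML, 2018.
10. B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.
11. M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
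12. H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.
13. K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
14. K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
15. Versini et al. Stationary analysis of decentralized SGD, 2026, as cited in [1].
16. S. Alghunaim. Stochastic gradient tracking over time-varying networks: one-step Lyapunov analysis. arXiv:2608.16271, 2026.
17. X. Li, Q. Lei, W. B. Wu. Beyond Gaussian calibration: local inference in decentralized SGD. arXiv:2611.28370, 2026.
18. G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
19. T. Zhu, F. He, K. Chen, M. Song, D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML, 2023.
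20. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
21. A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise. NeurIPS, 2023.
22. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

## Appendix A. Common estimates and the DSGD proof

### A.1 Notation and standard inputs

Let $\mathcal F_t$ be generated by the samples through step $t$. For a quantity indexed by nodes, $\langle\cdot\rangle$ denotes its expectation averaged over nodes. All iterates have finite second moments.

If $f$ is convex and $L$-smooth, then $x\mapsto x-\gamma\nabla f(x)$ is nonexpansive for $\gamma\le2/L$. If also $\min f=0$, then

$$
\|\nabla f(x)\|^2\le2Lf(x),\qquad f(x+e)\le2f(x)+L\|e\|^2.
\tag{10}
$$

The second inequality follows from the first by smoothness and Young's inequality.

We also use the Efron–Stein inequality [22, Theorem 3.1], summed over coordinates. Let $Y$ be a square-integrable vector function of independent variables, and let $Y^{(l)}$ be its value after resampling variable $l$. Then $\mathbb E\|Y-\mathbb EY\|^2\le\frac12\sum_l\mathbb E\|Y-Y^{(l)}\|^2$.

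### A.2 Local second moments

**Lemma A.1 (Conditional variance).** *For DSGD on $\mathcal P$ with $\gamma\le2/L$, and $t_0\le t\le t_0+k$,*

$$
\mathbb E\big[\|x_{t,i}-\mathbb E[x_{t,i}\mid\mathcal F_{t_0}]\|^2\,\big|\,\mathcal F_{t_0}\big]\le\gamma^2\sigma^2v(k).
$$

*Proof.* Resample the datum of node $j$ at step $s\in(t_0,t]$. Let $e$ be the resulting change in that stochastic gradient, so $\mathbb E[\|e\|^2\mid\mathcal F_{t_0}]\le2\sigma^2$. At time $s$, the two runs differ at node $i$ by $\gamma(W_s)_{ij}\|e\|$.

Later gradient steps are nonexpansive and the gossip weights are nonnegative. By induction, the distance at node $i$ and time $t$ is at most $\gamma(\Phi_{t,s})_{ij}\|e\|$. Apply Efron–Stein conditionally on $\mathcal F_{t_0}$ and use (4). ∎

### A.3 Proof of Theorem 4.1(a)

Translate so that $x^\star=0$ and $f^\star=0$. Choose

$$
k=\max\left\{\tau\!\left(\frac{\sigma^2}{\Lambda\varepsilon}\right),\left\lceil\frac{2L}\Lambda\right\rceil\right\},\qquad \gamma=\frac1{\Lambda k},\qquad J=\left\lceil\frac{\Lambda D^2}{\varepsilon}\right\rceil,\qquad T=Jk.
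$$

Put $\rho^2=\gamma^2\sigma^2v(k)$. Then

$$
\gamma L\le\tfrac12,\qquad \rho^2\le\varepsilon/\Lambda\le D^2,\qquad J\rho^2\le2D^2.
$$

*Conditional means.* Divide time into blocks $[t_0,t_0+k)$, with $t_0$ a multiple of $k$. Within a block, write $\mathbb E_0=\mathbb E[\,\cdot\mid\mathcal F_{t_0}]$ and set

$$
m_{t,i}=\mathbb E_0x_{t,i},\qquad g_{t,i}=\mathbb E_0\nabla f(x_{t,i}).
$$

Then $\mathbb E_0X_{t+1}=W_{t+1}(m_t-\gamma g_t)$. We claim that at each node, with indices omitted,

$$
\|m-\gamma g\|^2\le\|m\|^2-\gamma f(m)+\frac{\rho^2}{k}\left(1+\frac{\|m\|}D\right).
\tag{11}
$$

Suppose first that $\Lambda=L$, and put $z=x-m$. Convexity, smoothness at $0$ and Lemma A.1 give

$$
g^\top m=\mathbb E_0[\nabla f(x)^\top(x-z)]\ge\mathbb E_0[f(x)-f(z)]\ge\mathbb E_0f(x)-\tfrac L2\rho^2.
$$

Also $\|g\|^2\le2L\,\mathbb E_0f(x)$. Hence $\|m-\gamma g\|^2\le\|m\|^2-\gamma\mathbb E_0f(x)+\gamma L\rho^2$. Jensen's inequality and $\gamma L=1/k$ give (11).

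Suppose next that $\Lambda=QD$. In the Taylor expansion of $\nabla f$ at $m$, the linear term has conditional mean zero. Therefore

$$
\gamma\|g-\nabla f(m)\|\le\frac{\gamma Q\rho^2}2=\frac{\rho^2}{2kD}.
$$

Convexity and (10) give $\|m-\gamma\nabla f(m)\|^2\le\|m\|^2-\gamma f(m)$. Replacing $\nabla f(m)$ by $g$ adds at most $\rho^2\|m\|/(kD)+\rho^4/(4k^2D^2)$. Since $\rho\le D$, (11) follows.

*Summation.* Gossip does not increase $\|\cdot\|_N$. At a block boundary, replacing the conditional mean by the iterate adds at most $\rho^2$ to the expected squared norm, by Lemma A.1. Let $S^2=\max_{t\le T}\langle\|m_t\|^2\rangle$. For every $t\le T$,

$$
\langle\|m_t\|^2\rangle+\gamma\sum_{s<t}\langle f(m_s)\rangle\le D^2+J\rho^2\left(2+\frac SD\right)\le5D^2+2DS.
$$

Thus $S\le(1+\sqrt6)D$, and the right-hand side is at most $12D^2$. Let $\hat m$ be the mean of $m_{t,i}$ over all nodes and $t<T$. Since $\gamma T\ge D^2/\varepsilon$, we obtain $\mathbb Ef(\hat m)\le12\varepsilon$.

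*The output.* The difference $\hat x-\hat m$ is the mean of $J$ block averages. These are martingale differences, each with second moment at most $\rho^2$. By (10),

$$
\mathbb Ef(\hat x)\le24\varepsilon+\frac{L\rho^2}J\le24\varepsilon+\frac{L\varepsilon^2}{\Lambda^2D^2}\le25\varepsilon.
$$

Finally, $T\le6T^*_\varepsilon$. Replace $\varepsilon$ by $\varepsilon/25$ and use (6). ∎

### A.4 A common mean-balance lower bound

The next lemma applies to both algorithms.

**Lemma A.2 (Error floor).** *Suppose that, on instances of $\mathcal P$, a method satisfies*

$$
X_t=\mathbf 1x_0^\top-\gamma\sum_{s=1}^tR_{t,s}G_s,\qquad \|R_{t,s}\|\le1,\qquad \mathbf 1^\top R_{t,s}=\mathbf 1^\top,
\tag{12}
$$

*with fixed matrices $R_{t,s}$. Let $k\ge1$ satisfy $\gamma\Lambda k\le8$, and let $u>0$ and $\beta\in(0,1]$. Suppose that for each $t_0\ge0$, at least a fraction $\beta$ of the pairs $(t,i)$ with $t_0+k\le t<t_0+3k$ satisfy*

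$$
\sum_{s=t-k+1}^t\sum_j(R_{t,s})_{ij}^2\ge u.
\tag{13}
$$

*Put $r=\min\{1,\gamma\sigma\sqrt u/(2D)\}$ and $\alpha=\beta^3r^2/40000$. Then one two-dimensional instance in $\mathcal P$ satisfies, for all horizons, weights and times,*

$$
\mathbb Ef(\hat x)-f^\star\ge\frac{\alpha\Lambda D^2}{64},\qquad \mathbb E\|\nabla f(\bar x_t)\|\ge\frac{\alpha\Lambda D}{48}.
$$

*Proof. The instance.* Let $\psi(s)=(3+6s^2-s^4)/8$ for $|s|\le1$, and $\psi(s)=|s|$ otherwise. This function is even, convex and $C^2$, with $\psi(s)\ge|s|$ and $|\psi'|\le1$. For $y=(p,z)\in\mathbb R^2$, define

$$
\Psi(y)=\psi(\|y\|),\qquad w(p)=\frac12\int_p^\infty(\psi(s)-s)\,ds,
$$

$$
h(y)=\Psi(y)-p+w(p),\qquad \varphi(y)=h(y)+\frac\alpha2p^2.
$$

The function $h$ is convex and nonnegative, and it vanishes on the ray $\{p\ge1,\ z=0\}$.

We have $\|\nabla^2\Psi\|\le3/2$, $0\le w''\le1$ and $|w'''|\le3/4$. The third derivative of $\Psi$ has norm at most $3$, both inside and outside the unit circle. Hence $\varphi$ is $4$-smooth and its Hessian is $4$-Lipschitz. It is even in $z$, and $\partial_p\varphi(0,0)<0<\partial_p\varphi(1,0)$, so it has a minimizer $(p^\star,0)$ with $0<p^\star<1$.

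Set $\ell=D/2$ and

$$
f(x)=\frac{\Lambda\ell^2}8\varphi(x/\ell),\qquad x_0=(2\ell,0),\qquad F(x;\xi)=f(x)+\sigma\xi x^{(2)},\quad\xi\sim\mathcal N(0,1).
$$

This instance belongs to $\mathcal P$. In the coordinates $y=x/\ell$, the method runs on $\varphi$ from $(2,0)$ with step $\eta=\gamma\Lambda/8$, and $\eta k\le1$. Each step injects noise of standard deviation $\gamma\sigma/\ell$ into $z$.

*The outward force.* Put $q=\partial_zh$ and

$$
a=-\partial_ph=(1-\partial_p\Psi)+\tfrac12(\psi(p)-p).
$$

Both summands are nonnegative. Moreover, $|\partial_p\Psi|\le\sqrt{1-q^2}$ and $|\partial_p\Psi|\le|p|/\|y\|$. Using $1-\sqrt{1-s}\ge s/2$, we obtain

$$
a\ge\max\{-p,0\},\qquad a\ge\frac{q^2}2,\qquad a\ge\frac{z^2}{2(p^2+z^2)}\quad(y\ne0).
\tag{14}
$$

*Mean balance.* Let $\mu_t=\langle p_t\rangle$, and write $a_t,q_t$ for the vectors of values at the local iterates. By (12),

$$
\mu_{t+1}=(1-\eta\alpha)\mu_t+\eta\langle a_t\rangle.
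\tag{15}
$$

We claim that $\mu_{t_0}\ge2$ implies $\mu_{t_0+3k}\ge2$. Suppose it does not.

By (15), $\mu_t$ remains positive and shrinks by a factor of no less than $1-3\alpha$ over at most $3k$ steps. Since $\mu_{t_0+3k}<2$, we have $\mu_t\le2/(1-3\alpha)\le8/3$ throughout the interval. Summing (15) gives

$$
\sum_{t=t_0}^{t_0+3k-1}\langle a_t\rangle\le8k\alpha.
\tag{16}
$$

Choose $(t,i)$ uniformly with $t_0+k\le t<t_0+3k$, independently of the run. From (14) and (16),

$$
\mathbb Ea_{t,i}\le4\alpha,\qquad \mathbb E|p_{t,i}|\le\tfrac83+8\alpha\le4.
\tag{17}
$$

*Transverse fluctuations.* Use (12) to write $z_t=U_t+Z_t-B_t$. Here $U_t$ collects the terms with $s\le t-k$, $Z_t$ is the noise injected in the last $k$ steps, and

$$
B_t=\eta\sum_{s=t-k+1}^tR_{t,s}q_{s-1}.
$$

Cauchy–Schwarz, (14) and (16) give $\langle B_t^2\rangle\le\eta^2k\cdot16k\alpha\le16\alpha$.

For a fixed pair satisfying (13), $Z_{t,i}$ is Gaussian with standard deviation at least $4r$, and it is independent of $U_{t,i}$. Bounding its density gives $\mathbb P(|U_{t,i}+Z_{t,i}|\ge2r)\ge1/2$. For the random pair, this bound and Markov's inequality yield

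$$
\mathbb P(|U+Z|\ge2r)\ge\frac\beta2,\qquad \mathbb P(|B|>r)\le\frac{16\alpha}{r^2}\le\frac\beta8,\qquad \mathbb P\left(|p|>\frac{32}\beta\right)\le\frac\beta8.
$$

With probability at least $\beta/4$, therefore, $|z|\ge r$ and $|p|\le32/\beta$. On this event, (14) gives $a\ge\beta^2r^2/2050$. Thus

$$
\mathbb Ea_{t,i}\ge\frac{\beta^3r^2}{8200}>4\alpha,
$$

which contradicts (17) and proves the claim.

*Conclusion.* Since $\mu_0=2$, the claim and (15) give $\mu_t\ge2(1-3\alpha)\ge3/2$ for every $t$. We have $\varphi\ge\alpha p^2/2$ and $\min\varphi\le\varphi(1,0)=\alpha/2$. By Jensen's inequality, every weighted average has expected excess value at least $\alpha/2$.

For $p\ge1$, let $\vartheta\in(-\pi/2,\pi/2)$ be the polar angle of $y$. Then

$$
\nabla\varphi(y)=\big(\alpha p-(1-\cos\vartheta),\ \sin\vartheta\big),\qquad 1-\cos\vartheta\le|\sin\vartheta|,
$$

so $\alpha p\le\sqrt2\|\nabla\varphi(y)\|$. Consequently $\|\nabla\varphi(y)\|\ge\alpha(p-1)/\sqrt2$ for all $y$, and $\mathbb E\|\nabla\varphi(\bar y_t)\|\ge\alpha/3$. Rescaling gives both assertions. ∎

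### A.5 Proof of Theorem 4.1(b)

DSGD satisfies (12) with $R_{t,s}=\Phi_{t,s}$. Take $k=\lceil1/(\gamma\Lambda)\rceil$, so $1\le\gamma\Lambda k\le4$. Balance and $v_{t,i}(k)\le v(k)$ imply (13) with

$$
\beta=\frac1{2\chi},\qquad u=\frac{v(k)}{2\chi}.
$$

Lemma A.2 gives error at least $c_\chi\min\{\Lambda D^2,\Lambda\gamma^2\sigma^2v(k)\}$. Since $\Lambda\gamma\ge1/k$, this proves (7). We may assume $c_\chi\le1/8$.

Now suppose $(\gamma,T,\pi)$ achieves accuracy $\varepsilon<c_\chi\Lambda D^2$ on $\mathcal P$. By (7) and $\gamma\ge1/(\Lambda k)$, we have $kN_{\rm eff}(k)\ge c_\chi\sigma^2/(\Lambda\varepsilon)$. Equation (6) then gives

$$
\tau\!\left(\frac{\sigma^2}{\Lambda\varepsilon}\right)\le\frac{4\lceil1/c_\chi\rceil}{\gamma\Lambda}.
\tag{18}
$$

Next take the noiseless objective $\kappa x^2/2$ with $x_0=D$ and $\kappa=\min\{L,1/(2\gamma T)\}$. Every iterate through time $T$ is at least $D/2$, so $\varepsilon\ge\kappa D^2/8$. This excludes $\kappa=L$ and gives $T\ge D^2/(16\gamma\varepsilon)$. Combining it with (18) and $1/\gamma\ge L/3$ proves the theorem, after decreasing $c_\chi$. ∎

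## Appendix B. The exact-diffusion proof and matched attribution

### B.1 Control translation and response

Take $x^\star=0$. As in [1], we absorb the gradient offsets into the controls. Put

$$
\tilde f_i(x)=f_i(x)-f_i(0)-\nabla f_i(0)^\top x,\qquad U_{t,i}=\gamma\big(C_{t,i}+\nabla f_i(0)\big).
$$

Each $\tilde f_i$ has minimum $0$ at the origin, their mean is $f-f^\star$, and the rows of $U_t$ sum to zero. Let $\tilde G_t$ be the correspondingly shifted stochastic gradients, and put $A_t=X_{t-1}-\gamma\tilde G_t$. Then (3) reads

$$
X_t=W(A_t-U_{t-1}),\qquad U_t=(I-W)A_t+WU_{t-1}.
$$

The diagonal assumption gives $0\preceq W\preceq I$. Define $\Gamma=(W-W^2)^{1/2}$ and $V_t=W^{1/2}(I-W)^{-1/2}U_t$, with the inverse taken on $\mathbf 1^\perp$. For $\Xi_t=(X_t,V_t)$,

$$
\Xi_t=\mathcal M\big(\Xi_{t-1}-\gamma(\tilde G_t,0)\big),\qquad \mathcal M=\begin{pmatrix}W&-\Gamma\\ \Gamma&W\end{pmatrix}.
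\tag{19}
$$

On an eigenmode $\lambda$ of $W$, the matrix $\mathcal M$ is $\sqrt\lambda$ times the rotation by $\phi=\arccos\sqrt\lambda$. Hence $\|\mathcal M\|\le1$, and the upper-left block of $\mathcal M^j$ is $\omega_j(W)$, where

$$
\omega_j(\lambda)=\lambda^{j/2}\cos(j\phi).
$$

For $\lambda<1$, sum the geometric series and use $|1-\lambda e^{2i\phi}|^2=(1-\lambda)(1+3\lambda)$. This gives

$$
\sum_{j\ge1}\omega_j(\lambda)^2=\frac\lambda2\left(\frac1{1-\lambda}-\frac1{1+3\lambda}\right),
$$

which equals (9).

### B.2 The lower bound in Theorem 4.2

For identical objectives, $V_0=0$, and (12) holds with $R_{t,s}=\omega_{t-s+1}(W)$. We show that

$$
\sum_{j=1}^k\omega_j(\lambda)^2\ge\frac18\sum_{j=1}^k\lambda^{2j}\qquad(0\le\lambda\le1).
\tag{20}
$$

For $\lambda\le1/2$, the first term $\omega_1^2=\lambda^2$ suffices. The case $\lambda=1$ is immediate. For $1/2<\lambda<1$, use

$$
\sum_{j=1}^m\cos^2(j\phi)=\frac m2-\frac14+\frac{\sin((2m+1)\phi)}{4\sin\phi}.
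$$

If the last term is negative, then $\phi>\pi/(2m+1)$, so $\sin\phi>2/(2m+1)$. The sum is therefore always at least $m/4-3/8$. It is also at least $\cos^2\phi>1/2$. Together these give the lower bound $m/8$ for every $m\ge1$. Summation by parts against the decreasing weights $\lambda^j\ge\lambda^{2j}$ proves (20).

It follows that $\sum_{j\le k}\omega_j(W)^2\succeq\frac18\sum_{j\le k}W^{2j}$. Comparing diagonal entries gives (13) with $\beta=1/(2\chi)$ and $u=v(k)/(16\chi)$. On a noiseless shared objective, ED is gradient descent. The argument of Section A.5 therefore applies with $\Lambda=L$. ∎

### B.3 The upper bound in Theorem 4.2

Set $J=\lceil LD^2/\varepsilon\rceil$, $\gamma=1/(Lk)$ and $T=Jk$, where

$$
k=\max\left\{2,\ \tau\!\left(\frac{\sigma^2}{L\varepsilon}\right),\ \left\lceil\frac{\zeta}{LD\sqrt\delta}\right\rceil,\ \left\lceil\frac1{\sqrt{\delta J}}\right\rceil\right\}.
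$$

Then $\|\Xi_0\|_N^2\le D^2+\gamma^2\zeta^2/\delta\le2D^2$. Write $e_t=N^{-1}\sum_i\tilde f_i(x_{t,i})$, and let $P_t$ have rows $\nabla\tilde f_i(x_{t,i})$. By (10), $\|P_t\|_N^2\le2Le_t$.

*Noise within a block.* For $t_0\le t\le t_1=t_0+k$, define

$$
Z_t=-\gamma\sum_{s=t_0+1}^t\mathcal M^{t-s+1}(\tilde G_s-P_{s-1},0),\qquad Y_t=\Xi_t-Z_t.
$$

The noises are orthogonal across steps and nodes, and $(\mathcal M^j)^\top\mathcal M^j=\operatorname{diag}(W^j,W^j)$. Using $\lambda^{2j}+\lambda^{2j+1}\le2\lambda^{2j}$ and $v(k)\ge W_{ii}^2\ge1/4$,

$$
\mathbb E\|Z_t\|_N^2\le\frac{\gamma^2\sigma^2}N\sum_{j=1}^k\operatorname{tr}W^j\le\gamma^2\sigma^2(1+2v(k))\le6\gamma^2\sigma^2v(k)=:\rho^2.
$$

Our choice of $k$ gives $\rho^2\le6\varepsilon/L$.

*Descent.* We have $Y_{t+1}=\mathcal M(Y_t-\gamma(P_t,0))$. For all $x$ and $z$,

$$
\nabla\tilde f_i(x)^\top(x-z)\ge\tilde f_i(x)-\tfrac L2\|z\|^2.
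$$

Since $\gamma L\le1/2$, it follows that

$$
\|Y_{t+1}\|_N^2\le\|Y_t\|_N^2-\gamma e_t+\gamma L\|Z_t\|_N^2.
$$

At the block end, $Z_{t_1}$ is uncorrelated with $\mathcal M^k\Xi_{t_0}$. The cross term in $\mathbb E\|Y_{t_1}+Z_{t_1}\|_N^2$ is therefore at most

$$
2\gamma\sum_{t=t_0}^{t_1-1}\mathbb E\big[\|P_t\|_N\|Z_{t_1}\|_N\big]\le\gamma\sum_{t=t_0}^{t_1-1}\left(\tfrac12\mathbb Ee_t+4L\rho^2\right).
$$

Combining these estimates and summing over blocks yields

$$
\mathbb E\|\Xi_T\|_N^2+\frac\gamma2\sum_{t<T}\mathbb Ee_t\le\mathcal E:=2D^2+6J\rho^2.
\tag{21}
$$

*Agreement of the time averages.* Equation (19), read mode by mode, gives

$$
(I-\Pi)X_t=W^{1/2}(I-W)^{-1/2}(V_t-V_{t-1})\qquad(t\ge1).
$$

Let $\hat X=T^{-1}\sum_{t<T}X_t$. Since $(I-\Pi)X_0=0$, telescoping gives

$$
T\|(I-\Pi)\hat X\|_N\le\delta^{-1/2}\big(\|V_T\|_N+\|V_0\|_N+\|X_T\|_N\big).
$$

Thus $\mathbb E\|(I-\Pi)\hat X\|_N^2\le6\mathcal E/(\delta T^2)$. Apply (10) to each $\tilde f_i$ at row $i$ of $\hat X$, and then use Jensen's inequality and (21):

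$$
\mathbb Ef(\hat x)-f^\star\le\frac{4\mathcal E}{\gamma T}+\frac{6L\mathcal E}{\delta T^2}=\frac{L\mathcal E}J\left(4+\frac6{\delta Jk^2}\right)\le380\,\varepsilon.
$$

The horizon $Jk$ has the order stated in (8). Rescale $\varepsilon$ and use (6). ∎

## Appendix C. Network calculations and the nonconvex extension

### C.1 Proofs of Corollaries 4.3 and 4.4

*Tori.* Let $N=n^\nu$ with $\nu$ fixed. The eigenvalues are $\lambda_m=1-\nu^{-1}\sum_{l=1}^\nu\sin^2(\pi m_l/n)$, with integers $-n/2<m_l\le n/2$. They are nonnegative and satisfy $1-\lambda_m\asymp\|m\|^2/n^2$. Therefore

$$
(W^{2j})_{ii}=\frac1N\sum_m\lambda_m^{2j}\asymp\frac1N\left(1+\frac n{\sqrt j}\right)^\nu\asymp\frac1N+j^{-\nu/2}.
$$

Summing over $j\le k$ and inverting (5) gives, for $b\ge2$,

$$
v(k)\asymp\frac kN+\begin{cases}\sqrt k,&\nu=1,\\ \log(1+k),&\nu=2,\\ 1,&\nu\ge3,\end{cases}
\qquad
\tau(b)\asymp\frac bN+\begin{cases}b^{2/3},&\nu=1,\\ \sqrt{b\log b},&\nu=2,\\ \sqrt b,&\nu\ge3.\end{cases}
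$$

*Hypercube.* For $N=2^m$, the eigenvalues are $1-l/m$ with multiplicities $\binom ml$. Hence

$$
\max\left\{\frac kN,\frac14\right\}\le v(k)\le\frac kN+2^{-m}\sum_{l=1}^m\binom ml\frac ml\le\frac kN+4,
$$

and $\tau(b)\asymp b/N+\sqrt b$.

Theorem 4.1 with $b=1/\varepsilon$ now gives $\Upsilon$. Comparing $\Upsilon$ with $N^{-1}\varepsilon^{-2}$ gives $\varepsilon_N$. In each row of Table 2, $1/\varepsilon_N\gtrsim N/\delta$, so

$$
\frac1{\delta\varepsilon}=O\left(\frac1{N\varepsilon^2}\right)\qquad\text{when }\varepsilon=O(\varepsilon_N).
\tag{22}
$$

This absorbs the additional terms in (8). Theorem 4.2 therefore gives the same transient times for ED.

*Local SGD.* Directly from (4),

$$
v_{t,i}(k)=\frac kN+\left(1-\frac1N\right)\min\{k,\ t\bmod H\}.
$$

Put $m=\min\{k,H-1\}$, and call $t$ good if $t\bmod H\ge m/2$. Each run of bad times has length $\lceil m/2\rceil\le k$ and is followed by a good run at least as long. Any $2k$ consecutive times thus include at least $k/2$ good ones. This proves $8$-balance.

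Finally, $v(k)\asymp k/N+\min\{k,H\}$ gives $\tau(b)\asymp1+b/N+\min\{b,\sqrt{Hb}\}$. Substitute this into (1). ∎

### C.2 Proof of Proposition 4.5

*Lower bound.* Fix $\gamma\le3/L$, and put $k=\lceil1/(\gamma L)\rceil$. Apply Lemma A.2 with $Q=\infty$, with $\beta$ and $u$ as in Section A.5, and with

$$
D=\min\left\{\sqrt{\Delta/L},\ \gamma\sigma\sqrt{v(k)}\right\}.
$$

The initial gap is at most $LD^2/2\le\Delta$, and $\alpha\ge c_\chi$. At every time,

$$
\mathbb E\|\nabla f(\bar x_t)\|^2\ge c_\chi L^2D^2\ge c_\chi\min\left\{L\Delta,\ \frac{\sigma^2}{kN_{\rm eff}(k)}\right\}.
$$

Accuracy $\varepsilon<c_\chi L\Delta$ therefore requires $\tau(\sigma^2/\varepsilon)\le4\lceil1/c_\chi\rceil/(\gamma L)$.

The quadratic in Section A.5, started at $x_0=\sqrt{2\Delta/\kappa}$, has squared gradient at least $\kappa\Delta/2$ through time $T$. It forces $T\ge\Delta/(4\gamma\varepsilon)$. The two requirements give the lower bound.

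*Upper bound.* Take $k=\max\{\tau(\sigma^2/\varepsilon),\lceil2/\delta\rceil\}$, $\gamma=1/(Lk)$ and $T=k\lceil L\Delta/\varepsilon\rceil$. Let $S^2=\max_{t\le T}\mathbb E\|(I-\Pi)X_t\|_N^2$. We have

$$
(I-\Pi)X_t=-\gamma\sum_{s=1}^t(W-\Pi)^{t-s+1}\big(G_s-\mathbf 1\nabla f(\bar x_{s-1})^\top\big).
$$

The gradient differences contribute at most $\gamma LS/\delta\le S/2$ in root mean square. Since $(1-\delta)^{2k}\le1/2$, the noise part has mean square at most

$$
\frac{\gamma^2\sigma^2}N\sum_{j\ge1}\operatorname{tr}(W-\Pi)^{2j}\le2\gamma^2\sigma^2v(k).
$$

Thus $L^2S^2\le8\sigma^2v(k)/k^2\le8\varepsilon$. Smoothness and $\gamma L\le1$ give

$$
\mathbb Ef(\bar x_{t+1})\le\mathbb Ef(\bar x_t)-\frac\gamma2\mathbb E\|\nabla f(\bar x_t)\|^2+\frac{\gamma L^2S^2}2+\frac{\gamma^2L\sigma^2}{2N}.
$$

After summation, the average squared gradient is at most

$$
\frac{2\Delta}{\gamma T}+8\varepsilon+\frac{\sigma^2}{kN}\le11\varepsilon.
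$$

Rescale $\varepsilon$ and use (6). The transient times follow from the formulas for $\tau$ in Section C.1 and from (22). ∎
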